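# Unrolled Bilevel Programming Converges without Unique Inner Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of a bilevel problem in which the inner minimization is replaced by $T$ steps of an algorithm. Franceschi et al. (2018) proved that optimal values and minimizers converge when the inner problem always has a unique solution. Later results allow several solutions, but obtain convergence by changing the procedure. We show that the unchanged procedure converges under a much weaker separation condition, required at a single optimal point. This holds for every continuous inner solver with bounded iterates whose objective gap tends to zero uniformly, and neither objective needs to be convex. For o-minimal problems that are continuously differentiable in the hyperparameter, the condition holds after almost every linear perturbation of the inner objective. We then drop separation too, and prove that unrolled proximal gradient descent on a convex o-minimal inner objective with bounded iterates always has a variational limit. Both convergence theorems come with polynomial rates for semialgebraic data. Counterexamples show that the limit may fail to exist without convexity or without o-minimality.

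## 1. Introduction

Hyperparameter optimization and meta-learning both choose an outer variable $\lambda$ so that a model trained with it has a small validation error. In practice training is stopped after $T$ steps, and one minimizes the validation error $f_T(\lambda)$ of the last iterate. The basic question about this procedure is whether its optimal values and solutions approach those of the exact bilevel problem $\min f$.

Franceschi et al. (2018, Theorem 3.2) gave a positive answer under three main hypotheses: the inner minimizer is unique for every $\lambda$, the iterates converge to it uniformly, and the outer objective is Lipschitz. They also pointed out what goes wrong otherwise. The algorithm may converge to an inner minimizer with a poor validation error, so that $\lim_T f_T(\lambda)>f(\lambda)$.

Subsequent work has followed three lines.

The first retains uniqueness. Liu et al. (2020) weaken uniform convergence of the iterates to uniform convergence of the inner objective values. Grazzi et al. (2020) obtain rates for hypergradients when the dynamics is a contraction.

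The second modifies the procedure. Descent aggregation adds gradients of the outer objective to the inner steps, and assumes that both objectives are convex in the inner variable (Liu et al., 2020; 2023). Liu et al. (2021) optimize the starting point as an additional outer variable. Masiha et al. (2026) use an explicit selection step on a manifold of solutions.

The third studies what the algorithm selects at a fixed $\lambda$ (Arbel and Mairal, 2022; Vicol et al., 2022), or how gradient methods behave on the unrolled objective (Bolte et al., 2025; Zhang and Razaviyayn, 2026). To our knowledge, none of these works gives a convergence theorem for $\inf f_T$ for the unmodified procedure with several inner solutions.

Our main contribution is such a theorem (Sec. 3.1). It rests on the fact that the infimum over $\lambda$ and the limit in $T$ do not commute. For finite $T$ the output of the solver is continuous in $\lambda$. Brouwer's theorem then forces it to pass close to inner minimizers that it does not select for any fixed $\lambda$. We obtain the conclusions of Franceschi et al. under strictly weaker hypotheses. We also prove that the condition replacing uniqueness is generic under linear perturbations, which uniqueness is not.

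Our second contribution concerns problems for which even this condition fails (Sec. 3.2). The exact problem may then be the wrong limit, and it is not clear that there is a limit at all. We prove that there is one for proximal gradient descent on convex objectives definable in an o-minimal structure, a class that contains the usual losses and penalties. Table 1 compares the results.

**Table 1.** Convergence results for the optimal values and solutions of unrolled problems. The rates are for semialgebraic data, and $\varepsilon_T$ is the inner objective gap.

| Result | Inner solutions | Inner solver | Outer objective | Limit and rate |
|---|---|---|---|---|
| Franceschi et al. (2018) | unique | iterates converge uniformly | Lipschitz | $f$ |
| Liu et al. (2020) | unique | $\varepsilon_T\to0$ | Lipschitz | $f$ |
| Liu et al. (2023) | several, convex problem | uses outer gradients | convex, smooth | $f$ |
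| Liu et al. (2021) | several | starting point is optimized | continuous | $f$ |
| Theorem 3.2 | several, separated at one optimum | continuous, $\varepsilon_T\to0$ | continuous | $f$, $O(\varepsilon_T^\alpha)$ |
| Theorem 3.5 | several, convex definable problem | proximal gradient | continuous | $\bar f$, $O(T^{-\alpha})$ |

Sec. 4 applies the theorems to learning penalty weights and shared representations. Sec. 5 examines the hypotheses through counterexamples.

## 2. The Bilevel Problem and Its Approximation

Let $W\subset\mathbb R^d$ be nonempty and closed, and let $\Lambda\subset\mathbb R^m$ be nonempty. Given inner objectives $L_\lambda:W\to\mathbb R$ and an outer objective $E:W\times\Lambda\to\mathbb R$, the exact problem is
$$
\min_{\lambda\in\Lambda}f(\lambda),\qquad f(\lambda)=\inf_{w\in S(\lambda)}E(w,\lambda),\qquad S(\lambda)=\operatorname*{argmin}_{w\in W}L_\lambda(w).\tag{1}
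$$
Franceschi et al. (2018) treat $W=\mathbb R^d$. A pair $(w,\lambda)$ is *feasible* if $w\in S(\lambda)$, and *optimal* if moreover $E(w,\lambda)=\inf f$.

### 2.1 Unrolled Problems

An inner solver returns a point $w_{T,\lambda}\in W$ after $T$ steps. It may keep auxiliary variables such as velocities, which play no role below. The approximate problem and the inner gap are
$$
\min_{\lambda\in\Lambda}f_T(\lambda),\quad f_T(\lambda)=E(w_{T,\lambda},\lambda),\qquad
\varepsilon_T=\sup_{\lambda\in\Lambda}\Big(L_\lambda(w_{T,\lambda})-\inf_W L_\lambda\Big).\tag{2}
$$
We write $\operatorname{argmin}f_T\to\operatorname{argmin}f$ when every sequence $\lambda_T\in\operatorname{argmin}f_T$ has a cluster point and all its cluster points minimize $f$. This is the notion used by Franceschi et al.

### 2.2 Definable Data

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals (van den Dries, 1998).

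We fix one such structure and call its members *definable*. A function is definable if its graph is. The semialgebraic sets form an o-minimal structure, and there is a larger one in which $\exp$ is definable (Wilkie, 1996). The latter includes the logistic loss and networks with ReLU, sigmoid or softmax units.

## 3. Convergence of the Approximate Problems

The results of this section are proved in Appendices A and B. Throughout, we assume:

- **(i)** $\Lambda$ is compact;
- **(ii)** $E$ and $(w,\lambda)\mapsto L_\lambda(w)$ are continuous on $W\times\Lambda$.

### 3.1 Convergence to the Exact Problem

Uniqueness will be replaced by the following property.

**Definition 3.1 (Separation).** A feasible pair $(v,\lambda)$ is *separated* if there are a compact convex set $C$ with $\lambda\in C\subset\Lambda$ and a continuous map $\psi:W\to\mathbb R^m$ with two properties. First,
$$
L_\mu(w)=L_\lambda(w)+\langle\psi(w),\mu-\lambda\rangle+o(\|\mu-\lambda\|)\quad\text{as }\mu\to\lambda\text{ in }C,\tag{3}
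$$
uniformly for $w$ in compact subsets of $W$. Second, for every $w\in S(\lambda)\setminus\{v\}$,
$$
\langle\psi(w)-\psi(v),\mu-\lambda\rangle>0\quad\text{for some }\mu\in C.\tag{4}
$$
The pair is *$E$-separated* if (4) is required only of those $w\in S(\lambda)$ with $E(w,\lambda)>E(v,\lambda)$.

In words, each competing minimizer loses to $v$, to first order, under some admissible change of $\lambda$. The change may depend on the competitor, so $v$ need not be close to a unique minimizer for any nearby hyperparameter. There are two basic cases.

- If $S(\lambda)=\{v\}$, take $C=\{\lambda\}$ and $\psi=0$. No differentiability is needed.
- If $\lambda$ is interior and $\nabla_\lambda L$ exists and is jointly continuous, it suffices that $w\mapsto\nabla_\lambda L_\lambda(w)$ be injective on $S(\lambda)$. This is analogous to the twist condition of optimal transport (Villani, 2009).

**Theorem 3.2 (Convergence).** *Assume (i), (ii) and:*

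- ***(iii)*** *the maps $\lambda\mapsto w_{T,\lambda}$ are continuous and take values in a common compact set, and $\varepsilon_T\to0$;*
- ***(iv)*** *some optimal pair is $E$-separated.*

*Then:*

- *(a) $\inf f_T\to\inf f$.*
- *(b) $\operatorname{argmin}f_T\to\operatorname{argmin}f$. More generally, if $f_T(\lambda_T)-\inf f_T\to0$, every cluster point of $(w_{T,\lambda_T},\lambda_T)$ is an optimal pair.*
- *(c) If $W,\Lambda,L,E$ and the $C,\psi$ in (iv) are semialgebraic, then $|\inf f_T-\inf f|=O(\varepsilon_T^\alpha)$ for some $\alpha>0$.*

The proof is in Appendix A.

**Remark 3.3.** This result contains Theorem 3.2 of Franceschi et al. (2018). Their iterates are continuous in $\lambda$ and converge uniformly to a bounded family of minimizers, which gives (iii). The feasible pairs then form a compact set, so an optimal pair exists, and it is separated by uniqueness. Their Lipschitz assumption on $E$ is not needed. The result of Liu et al. (2020) for unique inner solutions follows in the same way. Example 4.2 shows that the extension is strict.

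Assumption (iv) refers to an unknown solution. The next theorem shows that it typically holds for every outer objective at once.

**Theorem 3.4 (Genericity).** *Let $W$ be definable and let $\Lambda$ be compact, convex and definable. Suppose that, for some open $U\supset\Lambda$, the function $L$ is definable and continuous on $W\times U$, with a jointly continuous partial gradient $\nabla_\lambda L$. Put*
$$
L^a_\lambda(w)=L_\lambda(w)-\langle a,w\rangle .
$$
*For every $a\in\mathbb R^d$ outside a closed set of Lebesgue measure zero, all feasible pairs of $L^a$ are separated. For these $a$, conclusions (a) and (b) of Theorem 3.2 hold for every continuous $E$ and every solver for $L^a$ that satisfies (iii). Conclusion (c) holds if $W,\Lambda,L,E$ are semialgebraic.*

The proof is in Appendix A.

The closest antecedent we know is in game theory. In a generic bimatrix game, a leader can secure almost the optimistic payoff by committing to a nearby strategy with a unique best reply (von Stengel and Zamir, 2010). That mechanism reaches only limits of unique inner minimizers. Theorem 3.2 also reaches other points of $S(\lambda)$, because it exploits the continuity of an inexact solver. Genericity under linear perturbations is a familiar theme in semialgebraic optimization (Bolte et al., 2011).

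### 3.2 The Limit without Separation

Assumption (iv) cannot simply be deleted; see Sec. 5.1 or Liu et al. (2020, Example 1). To find out what happens without it, we specialize the solver and make the following assumptions:

- **(v)** $S(\lambda)$ is nonempty and $\sup_{\lambda\in\Lambda}\operatorname{dist}(0,S(\lambda))<\infty$;
- **(vi)** $w_{0,\lambda}=\Phi_0(\lambda)$ and $w_{t+1,\lambda}=\Phi(w_{t,\lambda},\lambda)$, where $\Phi_0:\Lambda\to W$ and $\Phi:W\times\Lambda\to W$ are continuous, $\Phi(\cdot,\lambda)$ is $1$-Lipschitz, and for some $\eta>0$ and all $w,x\in W$, $\lambda\in\Lambda$,
$$
\|\Phi(w,\lambda)-x\|^2\le\|w-x\|^2+2\eta\big(L_\lambda(x)-L_\lambda(\Phi(w,\lambda))\big);\tag{5}
$$
- **(vii)** $W$, $\Lambda$ and $L$ are definable.

Convexity enters through (vi). Suppose that $W$ is convex and $L_\lambda=g_\lambda+R_\lambda$, where both terms are jointly continuous on $\mathbb R^d\times\Lambda$ and convex in $w$, and $\nabla g_\lambda$ is $\nu$-Lipschitz. Then proximal gradient descent with step $\eta\le1/\nu$ satisfies (vi), and (5) is its standard three-point inequality (Beck, 2017, Theorem 10.16). Gradient descent, projected gradient descent and the proximal point method are special cases. Assumption (v) allows $S(\lambda)$ to be unbounded and to jump in dimension.

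Let $\Gamma_T=\{(w_{T,\lambda},\lambda):\lambda\in\Lambda\}$, and let $d_H$ denote the Hausdorff distance.

**Theorem 3.5 (Existence of the limit).** *Under (i), (ii) and (v)–(vii), the sets $\Gamma_T$ converge in $d_H$ to a compact set $\Gamma$ of feasible pairs. This set projects onto $\Lambda$ and contains every separated pair. Put*
$$
\bar f(\lambda)=\min\{E(w,\lambda):(w,\lambda)\in\Gamma\}.
$$
*Then $f\le\bar f\le\liminf_T f_T$ pointwise, and:*

- *(a) $\inf f_T\to\min\bar f$.*
- *(b) $\operatorname{argmin}f_T\to\operatorname{argmin}\bar f$.*
- *(c) If $W,\Lambda,L,\Phi_0,\Phi$ are semialgebraic, then $d_H(\Gamma_T,\Gamma)=O(T^{-\alpha})$ for some $\alpha>0$. If $E$ is also locally Lipschitz, then $|\inf f_T-\min\bar f|=O(T^{-\alpha})$.*

The proof is in Appendix B.

Thus the unrolled problems converge to an optimistic bilevel problem over a set $\Gamma$ of inner solutions that does not depend on $E$. In particular, $\inf f_T\to\inf f$ if and only if $\Gamma$ contains an optimal pair.

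Bounded definable one-parameter families of compact sets are known to have Hausdorff limits. That fact does not apply here, since $(T,\lambda)\mapsto w_{T,\lambda}$ is produced by an unbounded number of compositions. We show instead that finitely many definable tests on $(\lambda,T)$ determine $w_{T,\lambda}$ to any prescribed accuracy, for all large $T$.

## 4. Learning Penalties and Representations

Split $w\in W=\mathbb R^d$ into disjoint blocks $w_{(1)},\dots,w_{(m)}$, and consider
$$
L_\lambda(w)=g(w)+\sum_{i=1}^m\lambda_i\|w_{(i)}\|,\qquad\Lambda=[\lambda_-,\lambda_+]^m,\quad0<\lambda_-<\lambda_+ .\tag{6}
$$
Here $g$ is convex, bounded below, and has a Lipschitz gradient. This covers the weighted Lasso and group Lasso with an arbitrary design matrix.

From a fixed starting point, proximal gradient descent and its accelerated version have $\varepsilon_T=O(1/T)$ and $\varepsilon_T=O(1/T^2)$ respectively (Beck, 2017, Chapter 10). Their iterates are continuous in $\lambda$, and they are bounded because (6) is coercive uniformly in $\lambda$. Hence both satisfy (iii).

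**Proposition 4.1.** *For (6), every feasible pair $(v,\lambda)$ with $\lambda$ in the interior of $\Lambda$ is separated.*

*Proof.* Take $C=\Lambda$ and $\psi(w)=(\|w_{(i)}\|)_{i\le m}$. Since $\lambda$ is interior, (4) fails only if $\psi(w)=\psi(v)$. Suppose this happens for a minimizer $w\ne v$. In some block, $w$ and $v$ are distinct vectors of equal Euclidean norm, so their midpoint has a smaller norm. By convexity of the other terms, $L_\lambda((w+v)/2)<L_\lambda(v)$, a contradiction. ∎

Theorem 3.2 therefore applies whenever (1) has an interior solution. By Theorem 3.4, for definable $g$ it also applies to boundary solutions after almost every linear perturbation.

**Example 4.2 (Two identical features).** Let $\Lambda=[\frac12,2]^2$ and
$$
L_\lambda(w)=\tfrac12(w_1+w_2-3)^2+\lambda_1|w_1|+\lambda_2|w_2|,\qquad E(w,\lambda)=\big\|w-(\tfrac12,\tfrac32)\big\|^2 .
$$
Run either solver from the origin. Since $S(1,1)=\{w\ge0:w_1+w_2=2\}$, we have $\inf f=0$.

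If $\lambda_1\ne\lambda_2$, the inner minimizer is unique and has a zero coordinate. If $\lambda_1=\lambda_2$, all iterates have equal coordinates. Together with Theorem 3.2, this gives
$$
\inf_\lambda\ \liminf_T f_T(\lambda)\ge\tfrac14,\qquad\text{whereas}\qquad\lim_T\ \inf_\lambda f_T(\lambda)=0=\inf f .
$$
So convergence cannot be derived from pointwise convergence of $f_T$ to $f$, on which the arguments of Franceschi et al. (2018) and Liu et al. (2020; 2023) rely.

A small linear perturbation $a$ does not restore uniqueness. The same segment of minimizers then occurs at $\lambda=(1,1)+a$.

**Example 4.3 (Shared representations).** Let $h_\lambda$ be a feature map that is continuous and definable in $\lambda$, such as a ReLU network with weights in a box. Let $L_\lambda$ be the sum, over finitely many tasks, of the logistic training losses of linear classifiers on top of $h_\lambda$. Constrain the classifiers to a ball or add a fixed $\ell_1$ penalty, and train by proximal gradient descent with a sufficiently small constant step. Then (v)–(vii) hold. Theorem 3.5 applies without strong convexity and without any rank condition on the features.

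## 5. Counterexamples

In this section $\Lambda=[0,1]$, $W=\mathbb R^d$, and the solver is gradient descent with step $1$.

### 5.1 The Dependence on $T$

Let $L_\lambda(w)=\gamma(\lambda)w^2/2$, where $\gamma:[0,1]\to[0,1]$ is continuous and strictly increasing, with $\gamma(0)=0$. Starting from $w_0=1$, we get $w_{T,\lambda}=(1-\gamma(\lambda))^T$. Hence
$$
\Gamma=([0,1]\times\{0\})\cup(\{0\}\times\Lambda),\qquad\text{while}\qquad S(0)=\mathbb R .
$$
For $E=(w-2)^2$ we have $\inf f=0$ and $\inf f_T=1$. So (iv) cannot be omitted from Theorem 3.2, and $\bar f$ cannot be replaced by $f$ in Theorem 3.5.

Now take $E=(w-\frac12)^2+\lambda$, so that $\min\bar f=0$. For large $T$,
$$
\gamma^{-1}\big(1/(4T)\big)\le\inf f_T\le\gamma^{-1}(1/T).
$$
The upper bound follows by choosing $\lambda$ with $w_{T,\lambda}=\frac12$. For the lower bound, $f_T(\lambda)<\frac1{16}$ implies $1-T\gamma(\lambda)\le w_{T,\lambda}<\frac34$.

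With $\gamma(\lambda)=\lambda^n$ the error has order $T^{-1/n}$, so the exponent in Theorem 3.5(c) must depend on the problem. With $\gamma(\lambda)=e^{-1/\lambda}$ it has order $1/\log T$, so (c) does not extend to all definable data.

### 5.2 Without Definability

Let $\gamma(\lambda)=e^{-1/\lambda}$ and $\beta(\lambda)=\sin\log(1/\lambda)$. Put $L_0=0$ and
$$
L_\lambda(w)=\gamma(\lambda)\big(\tfrac12\|w\|^2-w_1-\beta(\lambda)w_2\big),\qquad E=\big\|w-(\tfrac12,\tfrac12)\big\|^2 .
$$
The inner objective is jointly $C^\infty$ and is a convex quadratic in $w$. All assumptions of Theorem 3.5 hold except (vii). From the origin,
$$
w_{T,\lambda}=\theta_T(\lambda)\,(1,\beta(\lambda)),\qquad\theta_T=1-(1-\gamma)^T .
$$
Along a subsequence, $f_T(\lambda_T)\to0$ exactly when $\theta_T(\lambda_T)\to\frac12$ and $\beta(\lambda_T)\to1$. The first condition can always be arranged. It forces $T\gamma(\lambda_T)\to\log2$, and hence $\beta(\lambda_T)-\sin\log\log T\to0$.

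So $\inf f_T\to0$ along a subsequence if and only if $\sin\log\log T\to1$ along it. Some subsequences have this property and others do not. Therefore $\inf f_T$ has no limit.

### 5.3 Without Convexity

Let $h$ be the even $C^1$ function with $h(0)=0$ and $h'(y)=-\frac12\min\{y,(4-y)_+\}$ for $y\ge0$. Let $\chi(y)=\big((y-1)(\frac32-y)\big)_+^2$. For $w=(x,y,z)$ put
$$
L_\lambda(w)=\frac{\lambda x^2}4+h(y)-\kappa\,\chi(y)\frac z{1+z^2},\qquad w_{0,\lambda}=(1,\lambda,0),\qquad E=(x-\tfrac12)^2+z^2 .
$$
These data are semialgebraic. For small $\kappa>0$, the gradient of $L_\lambda$ is $1$-Lipschitz and $(0,4,0)\in S(\lambda)$.

We have $x_t=(1-\lambda/2)^t$. For $\lambda>0$, the coordinate $y_t$ is multiplied by $\frac32$ at each step, with $z_t=0$, until it reaches a point $Y(\lambda)\in[1,\frac32)$. The next step sets $z=\kappa\chi(Y(\lambda))$ and $y=\frac32Y(\lambda)$. From then on $y$ stays in $[\frac32,4]$ and $z$ is constant.

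Thus $z_T=\zeta(\log\lambda)$ once $T\ge2+\log_{3/2}(1/\lambda)$. Here $\zeta$ is continuous, has period $\log\frac32$, and takes both zero and positive values.

Along any subsequence, $x_T\to\frac12$ is equivalent to $T\lambda_T\to2\log2$. Hence $\inf f_T\to0$ along a subsequence if and only if $\zeta(\log(2\log2)-\log T)\to0$ along it. Again $\inf f_T$ has no limit.

## 6. Conclusions

Uniqueness of the inner solution is not needed for unrolled problems to converge to the exact bilevel problem. Separation at one optimal pair suffices, for any continuous solver with bounded iterates that converges uniformly in value, and separation is generic. For convex definable inner problems solved by proximal gradient descent, a limit problem exists even without separation.

Like the theorem they extend, these results concern global minimizers of $f_T$ and do not say how to compute them. In Example 4.2, the good model is $w_{T,\lambda_T}$ itself, and retraining at the limit hyperparameter does not recover it. We do not know whether Theorem 3.5 holds for accelerated methods, or whether $\Gamma$ has a simple description in general.

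## Appendix A. Proofs for Sec. 3.1

We use the following standard facts. The first two are in van den Dries (1998), and the last two in Bochnak et al. (1998, Sec. 2.6).

- **(F1)** A set described by a first-order formula in definable data is definable. A definable family of nonempty sets has a definable selection.
- **(F2)** A definable map on a nonempty open set is $C^1$ on some open ball. A definable set with empty interior has a closure of measure zero.
- **(F3)** (Łojasiewicz.) Let $p,q\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $p=0$ wherever $q=0$. Then $p\le cq^\alpha$ for some $c,\alpha>0$.
- **(F4)** A semialgebraic function $\tau:(0,1]\to\mathbb R$ satisfies $\tau(\epsilon)\le\epsilon^{-n}$ for some $n$ and all small $\epsilon$.

Assume (i)–(iii). Let $K$ be the intersection of $W$ with a closed ball containing all iterates. Since $\varepsilon_T\to0$, the value $L^*(\lambda)=\inf_WL_\lambda$ equals $\min_KL_\lambda$, and is therefore continuous. Consequently the set of feasible pairs is closed, and
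$$
\text{for any sequence }(\lambda_T)\text{ in }\Lambda,\text{ every cluster point of }(w_{T,\lambda_T},\lambda_T)\text{ is feasible.}\tag{7}
$$

Fix a feasible pair $(v,\lambda)$, and $C,\psi$ as in Definition 3.1 satisfying (3). Enlarge the ball so that $v\in K$. For $w\in K$ and $r\in(0,1]$ define
$$
\sigma(w)=\max_{\mu\in C}\langle\psi(w)-\psi(v),\mu-\lambda\rangle,\qquad Q(w)=\big(L_\lambda(w)-L_\lambda(v)\big)+\sigma(w),
$$
$$
\rho(r)=\frac1r\max_{w\in K,\ \mu\in C}\big|L_{\lambda+r(\mu-\lambda)}(w)-L_\lambda(w)-r\langle\psi(w),\mu-\lambda\rangle\big| .
$$
Both summands of $Q$ are continuous and nonnegative. So $Q(w)=0$ exactly when $w\in S(\lambda)$ and (4) fails for $w$. By (3), setting $\rho(0)=0$ makes $\rho$ continuous on $[0,1]$.

**Lemma A.1.** *For every $T$ and $r\in(0,1]$ there is $\lambda'\in\lambda+r(C-\lambda)$ such that*
$$
Q(w_{T,\lambda'})\le\varepsilon_T/r+2\rho(r).
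$$

*Proof.* We use the fixed point argument for variational inequalities (Hartman and Stampacchia, 1966). For $\mu\in C$ let
$$
u(\mu)=w_{T,\lambda+r(\mu-\lambda)},\qquad F(\mu)=\psi(u(\mu))-\psi(v).
$$
Let $P_C$ be the projection onto $C$. The map $\mu\mapsto P_C(\mu+F(\mu))$ is continuous from $C$ to itself, so it has a fixed point $\mu$ by Brouwer's theorem. At this point $\langle F(\mu),\mu'-\mu\rangle\le0$ for all $\mu'\in C$. Writing $u=u(\mu)$, we obtain
$$
\sigma(u)=\langle\psi(u)-\psi(v),\mu-\lambda\rangle .
$$
Set $\lambda'=\lambda+r(\mu-\lambda)$, so that $u=w_{T,\lambda'}$. Then
$$
\varepsilon_T\ge L_{\lambda'}(u)-L_{\lambda'}(v)\ge L_\lambda(u)-L_\lambda(v)+r\sigma(u)-2r\rho(r)\ge rQ(u)-2r\rho(r).
$$
The last step uses $L_\lambda(u)\ge L_\lambda(v)$ and $r\le1$. ∎

Apply the lemma with $r=\min\{1,\sqrt{\varepsilon_T}+1/T\}$. This gives $\lambda'_T\to\lambda$ such that every cluster point of $w_{T,\lambda'_T}$ is a zero of $Q$. By compactness of $K$,
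$$
(v,\lambda)\text{ separated}\ \Longrightarrow\ (w_{T,\lambda'_T},\lambda'_T)\to(v,\lambda),\tag{8}
$$
$$
(v,\lambda)\ E\text{-separated}\ \Longrightarrow\ \limsup_Tf_T(\lambda'_T)\le E(v,\lambda).\tag{9}
$$

*Proof of Theorem 3.2.* Let $(v,\lambda)$ be the pair in (iv). By (9), $\limsup_T(\inf f_T)\le\inf f$.

Suppose $f_T(\lambda_T)-\inf f_T\to0$, and let $(w_{T,\lambda_T},\lambda_T)\to(\bar w,\bar\lambda)$ along a subsequence. By (7), along this subsequence,
$$
\inf f\le f(\bar\lambda)\le E(\bar w,\bar\lambda)=\lim_T(\inf f_T)\le\inf f .
$$
So $(\bar w,\bar\lambda)$ is optimal and $\bar\lambda$ minimizes $f$. Since $K\times\Lambda$ is compact, every subsequence has a further subsequence of this kind. This proves (a) and (b).

For (c), apply (F3) twice on $K\times\Lambda$ and once on $[0,1]$. There are positive constants such that, for all $(w,\mu)\in K\times\Lambda$ and $r\in[0,1]$,
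$$
\begin{aligned}
(\inf f-E(w,\mu))_+&\le c\,\big(L_\mu(w)-L^*(\mu)\big)^{\alpha_1},\\
(E(w,\mu)-\inf f)_+&\le c\,\big(Q(w)+\|\mu-\lambda\|\big)^{\alpha_2},\\
\rho(r)&\le c\,r^{\alpha_3}.
\end{aligned}
$$
The required inclusion of zero sets follows from the definition of $f$ in the first line, and from (iv) in the second.

The first line gives $\inf f_T\ge\inf f-c\,\varepsilon_T^{\alpha_1}$. The other two, with Lemma A.1, give for every $r\in(0,1]$
$$
\inf f_T\le\inf f+c\,\big(\varepsilon_T/r+2c\,r^{\alpha_3}+r\operatorname{diam}C\big)^{\alpha_2}.
$$
For large $T$ take $r=\sqrt{\varepsilon_T}$, or let $r\downarrow0$ if $\varepsilon_T=0$. ∎

*Proof of Theorem 3.4.* For every $a$ and $\lambda$, expansion (3) holds for $L^a$ with $C=\Lambda$ and $\psi(w)=\nabla_\lambda L_\lambda(w)$. This follows from the mean value theorem and uniform continuity of $\nabla_\lambda L$ on compact sets.

Let $B$ be the set of $a$ for which there exist $\lambda\in\Lambda$ and distinct minimizers $w,v$ of $L^a_\lambda$ on $W$ with
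$$
\langle\nabla_\lambda L_\lambda(w)-\nabla_\lambda L_\lambda(v),\mu-\lambda\rangle\le0\quad\text{for all }\mu\in\Lambda.\tag{10}
$$
For $a\notin B$, all feasible pairs are separated. The set $B$ is definable, so by (F2) it suffices to show that it has empty interior.

Suppose it does not. By (F1), choose a witness $\lambda(b)$ definably for $b\in B$, and put $V(b)=\min_WL^b_{\lambda(b)}$. By (F2), both $\lambda(\cdot)$ and $V$ are $C^1$ on some open ball $O\subset B$.

Fix $a\in O$ and distinct minimizers $w,v$ satisfying (10) at $\lambda(a)$. Let $J$ be the Jacobian of $\lambda(\cdot)$ at $a$. For $u\in\{w,v\}$ and $b\in O$,
$$
V(b)\le L_{\lambda(b)}(u)-\langle b,u\rangle,
$$
with equality at $b=a$. Both sides are differentiable in $b$, so
$$
\nabla V(a)=J^\top\nabla_\lambda L_{\lambda(a)}(u)-u .
$$
Subtracting the two identities gives $w-v=J^\top p$, where $p=\nabla_\lambda L_{\lambda(a)}(w)-\nabla_\lambda L_{\lambda(a)}(v)$. By (10), the function $b\mapsto\langle p,\lambda(b)\rangle$ attains its maximum over $O$ at $a$. Hence $J^\top p=0$, and so $w=v$. This is a contradiction.

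Now let $a\notin B$ and take a solver satisfying (iii). By (8), every feasible pair is a limit of iterates. The feasible set is therefore bounded. It is also closed and nonempty, so an optimal pair exists. This pair is separated, and Theorem 3.2 applies. If $L$ is semialgebraic, so is $\psi$, which gives (c). ∎

## Appendix B. Proofs for Sec. 3.2

Assume (i), (ii) and (v)–(vii). By (5), the distance from $w_{t,\lambda}$ to any point of $S(\lambda)$ is nonincreasing in $t$. By (v), we can therefore intersect $W$ with a closed ball to obtain a compact definable set $K$ that contains all iterates and meets every $S(\lambda)$.

Let $D=\max\{1,\operatorname{diam}K\}$, and on $K$ define
$$
G_\lambda=2\eta\big(L_\lambda-\min_KL_\lambda\big)\ge0 .
$$
Omitting $\lambda$ from the notation, (5) becomes
$$
\|w_{t+1}-x\|^2-\|w_t-x\|^2\le G(x)-G(w_{t+1}),\qquad x\in K.\tag{11}
$$

We need one further result, due to Daniilidis et al. (2015). A map $\xi$ from an interval to $\mathbb R^d$, not necessarily continuous, is *self-contracted* if $\|\xi(t_2)-\xi(t_3)\|\le\|\xi(t_1)-\xi(t_3)\|$ whenever $t_1\le t_2\le t_3$. The length of such a map is at most $c_d$ times the diameter of its image, where $c_d$ depends only on $d$. Put $\ell=c_dD$.

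**Lemma B.1.** *For every $\lambda$, the sequence $G(w_t)$ is nonincreasing, and*
$$
\sum_{t\ge1}G(w_t)\le D^2,\qquad\sum_{t\ge0}\|w_{t+1}-w_t\|\le\ell .
$$
*For $t\ge1$ we also have $G(w_t)\le D^2/t$ and $\|w_{t+1}-w_t\|\le D/\sqrt t$. In particular, (iii) holds.*

*Proof.* Taking $x=w_t$ in (11) gives $\|w_{t+1}-w_t\|^2\le G(w_t)-G(w_{t+1})$, hence monotonicity. Taking $x\in S(\lambda)\cap K$ and summing gives the first bound. The two bounds for $t\ge1$ follow from these facts.

Taking $x=w_n$ with $n\ge t+1$ gives $\|w_{t+1}-w_n\|\le\|w_t-w_n\|$. So $s\mapsto w_{\lfloor s\rfloor}$ is self-contracted, and its length is at most $\ell$. ∎

### B.1 Comparing Two Runs

For $\epsilon\in(0,1]$ and $x\in K$, let
$$
G^\epsilon(x)=\min\{G(y):y\in K,\ \|y-x\|\le\epsilon\}.
$$
Take $(\lambda,\tau)$ and $(\lambda',\tau')$ in $\Lambda\times[1,\infty)$, and write $G=G_\lambda$ and $H=G_{\lambda'}$. We call the two points *$\epsilon$-matched* if:

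- **(M1)** $\|\lambda-\lambda'\|\le\epsilon$;
- **(M2)** for all $x,y\in K$, either $G^\epsilon(y)\le G(x)$ or $H^\epsilon(x)\le H(y)$;
- **(M3)** for all $x\in K$,
$$
\begin{aligned}
\tau G(x)\le1/\epsilon\ &\Longrightarrow\ \tau'H^\epsilon(x)\le\tau G(x)+\epsilon,\\
\tau'H(x)\le1/\epsilon\ &\Longrightarrow\ \tau G^\epsilon(x)\le\tau'H(x)+\epsilon .
\end{aligned}
$$

The relation is symmetric, and it is preserved when $\epsilon$ increases. Condition (M2) says that the two objectives order the points of $K$ in almost the same way. Condition (M3) says that they almost agree on the time scales $\tau$ and $\tau'$. No bound on the ratio $\tau/\tau'$ is imposed.

**Lemma B.2.** *There is $c_1$, depending only on $D$ and $\ell$, with the following property. Let $k\ge\max\{8,D^2\}$ and $T,T'\ge k^3$ be integers. If $(\lambda,T)$ and $(\lambda',T')$ are $k^{-3}$-matched, then*
$$
\|w_{T,\lambda}-w_{T',\lambda'}\|^2\le\|w_{k^2,\lambda}-w_{k^2,\lambda'}\|^2+c_1/k .
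$$

The first stage of the proof is a discrete relative of the stability estimate for sweeping processes (Moreau, 1977). The third adapts the usual comparison of two discrete gradient flows through inequalities such as (11) (Ambrosio et al., 2008, Chapter 4).

*Proof.* Put $\epsilon=k^{-3}$, $u_i=w_{i,\lambda}$, $v_j=w_{j,\lambda'}$ and $\delta(i,j)=\|u_i-v_j\|^2$. We move $(i,j)$ from $(k^2,k^2)$ to $(T,T')$, increasing one index at a time, and bound the total increase of $\delta$.

The function $x\mapsto\|u_{i+1}-x\|^2-\|u_i-x\|^2$ is affine, with Lipschitz constant $2\|u_{i+1}-u_i\|$. Applying (11) at a point that attains $G^\epsilon(x)$ therefore gives, for $x\in K$,
$$
\|u_{i+1}-x\|^2-\|u_i-x\|^2\le G^\epsilon(x)-G(u_{i+1})+2\epsilon\|u_{i+1}-u_i\| .\tag{12}
$$
The same inequality holds for $v$ and $H$.

*Stage 1: advance the run that is behind.* Initially $i\le\lceil T/k\rceil$ and $j\le\lceil T'/k\rceil$. While both inequalities are strict, apply (M2) with $x=u_{i+1}$ and $y=v_{j+1}$.

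If $G^\epsilon(v_{j+1})\le G(u_{i+1})$, increase $i$. Use (12) at $v_{j+1}$, and then the Lipschitz bound to pass from $v_{j+1}$ to $v_j$. Since $j\ge k^2$, we have $\|v_{j+1}-v_j\|\le D/k$, and so
$$
\delta(i+1,j)-\delta(i,j)\le2(\epsilon+D/k)\|u_{i+1}-u_i\| .
$$
Otherwise $H^\epsilon(u_{i+1})\le H(v_{j+1})$. In that case increase $j$, with the symmetric estimate.

By Lemma B.1, this stage increases $\delta$ by at most $4\ell(\epsilon+D/k)$. By symmetry we may assume that it ends with $i=i_0:=\lceil T/k\rceil$ and $j\le\lceil T'/k\rceil$.

*Stage 2: let the second run catch up.* By Lemma B.1, $TG(u_{i_0})\le kD^2\le1/\epsilon$. Hence (M3) gives $H^\epsilon(u_{i_0})\le2kD^2/T'$.

Increase $j$ by $\lceil T'/k^2\rceil\le2T'/k^2$, and call the result $j_0$. By (12) for $v$ at $x=u_{i_0}$, this increases $\delta$ by at most $4D^2/k+2\epsilon\ell$. Both $i_0/T$ and $j_0/T'$ now lie in $[k^{-2},4/k]$.

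*Stage 3: advance both runs proportionally.* Let $I=T-i_0$ and $J=T'-j_0$. Then $I/T$ and $J/T'$ lie in $[1-4/k,1]\subset[\frac12,1]$. Define
$$
a_p=TG(u_{i_0+p})\quad(0\le p\le I),\qquad b_q=T'H(v_{j_0+q})\quad(0\le q\le J).
$$
By Lemma B.1, both sequences are nonincreasing and bounded by $k^2D^2\le1/\epsilon$. The same lemma shows that the means
$$
\bar a=\frac1I\sum_{p=1}^Ia_p,\qquad\bar b=\frac1J\sum_{q=1}^Jb_q
$$
lie in $[0,2D^2]$.

Assign time $p/I$ to the $p$-th remaining step of $u$, and time $q/J$ to the $q$-th remaining step of $v$. Perform the steps in order of time, breaking ties arbitrarily. Let $q(p)$ be the number of these steps that $v$ has made when $u$ makes its $p$-th.

By (12) at $x=v_{j_0+q(p)}$ and (M3), that step of $u$ increases $\delta$ by at most
$$
\frac{b_{q(p)}+\epsilon-a_p}T+2\epsilon\|u_{i_0+p}-u_{i_0+p-1}\| .
$$
For $0\le s<p/I$ we have $q(p)\ge\lfloor sJ\rfloor$. Since $(b_q)$ is nonincreasing and $J\ge k^3/2$,
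$$
\frac1I\sum_{p=1}^Ib_{q(p)}\le\int_0^1b_{\lfloor sJ\rfloor}\,ds\le\bar b+\frac{b_0}J\le\bar b+\frac{2D^2}k .
$$
So the steps of $u$ contribute at most
$$
\frac IT(\bar b-\bar a)+\frac{2D^2}k+\epsilon+2\epsilon\ell .
$$
The steps of $v$ satisfy the same bound with first term $\frac J{T'}(\bar a-\bar b)$. The two first terms nearly cancel: their sum is at most
$$
\Big|\frac IT-\frac J{T'}\Big|\,|\bar a-\bar b|\le\frac{8D^2}k .
$$
Adding the three stages proves the lemma. ∎

### B.2 Matching Long Horizons

**Lemma B.3.** *For each $\epsilon\in(0,1]$ there is a finite $\tau_0(\epsilon)\ge1$ with the following property. For all $\tau,\tau'>\tau_0(\epsilon)$ and $\lambda\in\Lambda$, there is $\lambda'\in\Lambda$ such that $(\lambda,\tau)$ and $(\lambda',\tau')$ are $\epsilon$-matched. If $W,\Lambda,L$ are semialgebraic, one can take $\tau_0(\epsilon)\le\epsilon^{-n}$ for some $n$ and all small $\epsilon$.*

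*Proof.* Choose finite $\epsilon/2$-nets $X\subset K$ and $Z\subset\Lambda$. Apply the following finitely many tests to $(\lambda,\tau)$:
$$
\|\lambda-z\|\le\epsilon/2,\qquad G_\lambda^{\epsilon/2}(x)\le G_\lambda^{\epsilon/2}(y),\qquad\tau G_\lambda^{\epsilon/2}(x)\le j\epsilon,
$$
where $z\in Z$, $x,y\in X$ and $j=0,\dots,\lceil\epsilon^{-2}\rceil$. Their outcomes partition $\Lambda\times[1,\infty)$ into finitely many definable classes.

We claim that two points $(\lambda,\tau)$ and $(\lambda',\tau')$ of one class are $\epsilon$-matched. The tests of the first kind give (M1). For $x\in K$, choose $\hat x\in X$ within distance $\epsilon/2$. Then
$$
G^\epsilon(x)\le G^{\epsilon/2}(\hat x)\le G(x),\tag{13}
$$
and likewise for $H$.

For (M2), suppose first that $G^{\epsilon/2}(\hat y)\le G^{\epsilon/2}(\hat x)$. Then (13) gives $G^\epsilon(y)\le G(x)$. Otherwise $G^{\epsilon/2}(\hat x)\le G^{\epsilon/2}(\hat y)$. The same test then holds for $H$, and (13) gives $H^\epsilon(x)\le H(y)$.

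For (M3), suppose $\tau G(x)\le1/\epsilon$, and let $j=\lceil\tau G(x)/\epsilon\rceil\le\lceil\epsilon^{-2}\rceil$. Then $\tau G^{\epsilon/2}(\hat x)\le j\epsilon$. The same test holds for $(\lambda',\tau')$, so
$$
\tau'H^\epsilon(x)\le\tau'H^{\epsilon/2}(\hat x)\le j\epsilon\le\tau G(x)+\epsilon .
$$
The other implication is symmetric. This proves the claim.

By o-minimality, the projection of each class onto the $\tau$-axis is either bounded or contains a half-line. There are finitely many classes. So beyond some threshold, a class that meets one slice $\Lambda\times\{\tau\}$ meets every such slice. This proves the first assertion.

Let $\tau_0(\epsilon)$ be the least threshold in $[1,\infty)$ for which the assertion of the lemma holds. Conditions (M1)–(M3) form a single first-order formula in $(\epsilon,\lambda,\tau,\lambda',\tau')$, which does not involve the nets. For semialgebraic data, $\tau_0$ is therefore a semialgebraic function of $\epsilon$, and (F4) gives the bound. ∎

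*Proof of Theorem 3.5.* Let $\omega$ be a common modulus of continuity in $\lambda$ for $\Phi_0$ and for the maps $\Phi(w,\cdot)$, $w\in K$. Since $\Phi(\cdot,\lambda)$ is $1$-Lipschitz, induction gives
$$
\|w_{t,\lambda}-w_{t,\lambda'}\|\le(t+1)\,\omega(\|\lambda-\lambda'\|).
$$
For each integer $k\ge\max\{8,D^2\}$, choose $\epsilon_k\in(0,k^{-3}]$ with $\omega(\epsilon_k)\le k^{-3}$. Set $T_k=\max\{k^3,\tau_0(\epsilon_k)\}$.

Let $T,T'>T_k$ and $\lambda\in\Lambda$. Lemma B.3 provides $\lambda'$ such that $(\lambda,T)$ and $(\lambda',T')$ are $\epsilon_k$-matched, hence $k^{-3}$-matched. By Lemma B.2,
$$
\|\lambda-\lambda'\|+\|w_{T,\lambda}-w_{T',\lambda'}\|\le\frac1{k^3}+\frac{k^2+1}{k^3}+\sqrt{\frac{c_1}k}\le\frac{c_2}{\sqrt k},
$$
with $c_2$ independent of $k$. Exchanging the roles of $T$ and $T'$ gives $d_H(\Gamma_T,\Gamma_{T'})\le c_2/\sqrt k$.

The nonempty compact subsets of $K\times\Lambda$ form a complete space under $d_H$. So $\Gamma_T$ converges to a compact set $\Gamma$, and
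$$
d_H(\Gamma_T,\Gamma)\le c_2/\sqrt k\qquad\text{for }T>T_k.\tag{14}
$$

Since (iii) holds, (7) shows that $\Gamma$ consists of feasible pairs, and (8) shows that it contains the separated ones. For fixed $\lambda$, it also contains every cluster point of $(w_{T,\lambda},\lambda)$. Thus $\Gamma$ projects onto $\Lambda$, and $f\le\bar f\le\liminf_Tf_T$.

By uniform continuity of $E$ on $K\times\Lambda$,
$$
\inf f_T=\min_{\Gamma_T}E\ \longrightarrow\ \min_\Gamma E=\min\bar f,
$$
which is (a).

Let $\lambda_T\in\operatorname{argmin}f_T$. Any cluster point $\bar\lambda$ of $(\lambda_T)$ extends to a cluster point $(\bar w,\bar\lambda)\in\Gamma$ of $(w_{T,\lambda_T},\lambda_T)$. By (a), $E(\bar w,\bar\lambda)=\min\bar f$, so $\bar\lambda$ minimizes $\bar f$. This is (b).

For semialgebraic data, (F3) lets us take $\omega(\epsilon)=c\,\epsilon^\theta$ for some $c,\theta>0$. For large $k$ we may then choose $\epsilon_k$ to be a fixed negative power of $k$. Lemma B.3 gives $T_k<k^N$ for some $N$ and all large $k$. Taking $k=\lfloor T^{1/N}\rfloor$ in (14) yields
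$$
d_H(\Gamma_T,\Gamma)=O\big(T^{-1/(2N)}\big).
$$
Finally, a locally Lipschitz $E$ is Lipschitz on the compact set $K\times\Lambda$. Hence $|\inf f_T-\min\bar f|$ is at most a constant times $d_H(\Gamma_T,\Gamma)$. This proves (c). ∎
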